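# The power of linear programming for finite-valued CSPs: a short extremal proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov's theorem on the basic linear programming relaxation (BLP) concerns a finite-valued language that has a fractional polymorphism of arity $k\ge 2$ with a symmetric operation in its support. It asserts that the language has symmetric fractional polymorphisms of all arities, and hence is solved by BLP. The original proof and its later simplification by Thapper and Živný raise the arity by one at a time. Each step analyzes a graph or a Markov chain on mappings $D^m\to D^m$.

We give a direct proof. Take a fractional polymorphism whose expected cost, summed over all inputs, is as small as possible. Shuffle its arguments at random, and apply it to a sorted list containing $k-1$ copies of each input label. We show that the resulting symmetric operations form a fractional polymorphism. The argument uses only averaging and compactness, and a cyclic operation in the support is enough.

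## 1 Introduction

In a *valued constraint satisfaction problem* (VCSP) one minimizes a sum of cost functions taken from a fixed language $\Gamma$ over a finite domain $D$. The *basic LP relaxation* (BLP) replaces the labeling of each term by a probability distribution, and requires these distributions to agree on single variables. For some languages, such as submodular ones, this never lowers the optimum.

Thapper and Živný [8] identified these languages as the ones with a symmetric fractional polymorphism of every arity. For finite-valued languages, Kolmogorov [3, Theorem 5] reduced this infinite list of requirements to one: a single symmetric operation of arity at least two in the support of a fractional polymorphism. His theorem gives the algorithmic half of the dichotomy for finite-valued languages [9].

Our **contribution** is a short, self-contained proof of this theorem. The idea is that a fractional polymorphism of minimum total cost cannot be improved at any input without being made worse at another. The hypothesis lets us impose invariance under any one $k$-cycle of the arguments without increasing any expected cost. By minimality no expected cost changes, so the expected costs already had this invariance. As the cycle was arbitrary, they have all these invariances at once.

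**Related work** The proof in [3] passes from arity $m-1$ to arity $m$. It introduces generalized fractional polymorphisms, studies the sink components of a graph on mappings $D^m\to D^m$, and applies the Farkas lemma twice; see also the journal version [5]. The shortest earlier proof we know is that of Thapper and Živný [9, Section 6]. It starts from a binary fractional polymorphism all of whose operations are symmetric. It keeps the induction and the generalized fractional polymorphisms, which it obtains from a separate theorem proved with Markov chains. Our proof needs no induction on the arity, generalized fractional polymorphisms, Markov chain theory or LP duality.

It also covers the case of a single symmetric operation in the support. For this case [3] quotes a one-arity form of [8, Theorem 4.4]. In the current arXiv version of [8], and in [5, Theorem 2], that result assumes symmetric operations of all arities. We use neither form.

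The extension to cyclic operations is not claimed as a new result. Cyclic fractional polymorphisms are treated in [9, Corollary 1] and by Kolmogorov, Krokhin and Rolínek [4]. Kozik and Ochremiak [6] show, for cores, how to obtain one from a single idempotent cyclic operation in the support.

Several of our ingredients have precedents. The plan of showing that an averaged cost is unchanged when the labels at one node are permuted is Kolmogorov's [3, Lemma 15]. He also makes an extremal choice of a fractional polymorphism, maximizing the weight of the sink components. Precomposition with a sorting map is used in [9, Section 6], and distributions invariant under permuting arguments are used in [8]. Composing an operation with the cyclic shifts of another is a standard device in the theory of cyclic terms (see [1, 6]). Brown-Cohen and Raghavendra [2] show, by analytic methods, that iterating operations with transitive symmetry makes correlations between coordinates decay. The step we add is the minimization of total cost, which allows one fractional polymorphism to serve for all cycles.

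## 2 Background and statement of the results

Fix a finite set $D$ of *labels*. A *finite-valued language* is a set $\Gamma$, possibly infinite, of functions $f:D^n\to\mathbb Q$, where $n$ depends on $f$.

**Definition 1.** *A $\Gamma$-instance $\mathcal I$ consists of finite sets $V$ and $T$ and, for each $t\in T$, a function $f_t\in\Gamma$ of arity $n_t$ and nodes $v(t,1),\dots,v(t,n_t)\in V$. Its objective is*
$$Cost_{\mathcal I}(x)=\sum_{t\in T}f_t(x_{v(t,1)},\dots,x_{v(t,n_t)}),\qquad x\in D^V.$$

The variables of BLP are probability distributions $\mu_t$ on $D^{n_t}$ for $t\in T$ and $\mu_v$ on $D$ for $v\in V$. The constraints say that the $i$-th marginal of $\mu_t$ is $\mu_{v(t,i)}$. We write $BLP(\mathcal I)$ for the minimum of $\sum_t\sum_y\mu_t(y)f_t(y)$ under these constraints. Taking point masses shows that $BLP(\mathcal I)\le\min_x Cost_{\mathcal I}(x)$. BLP *solves* $VCSP(\Gamma)$ if equality holds for all $\Gamma$-instances.

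**Operations** For $\alpha=(a_1,\dots,a_m)\in D^m$ and a permutation $\pi$ of $[1,m]$, put $\alpha^\pi=(a_{\pi(1)},\dots,a_{\pi(m)})$. An operation $g:D^m\to D$ is *$\pi$-invariant* if $g(\alpha^\pi)=g(\alpha)$ for all $\alpha$. It is *symmetric* if it is $\pi$-invariant for every $\pi$, and *cyclic* if $g(a_1,\dots,a_m)=g(a_2,\dots,a_m,a_1)$ identically.

Maps defined on $D^m$ are applied to a matrix $X\in D^{n\times m}$ row by row. Thus $g(X)\in D^n$, and $X^\pi$ is $X$ with its columns permuted. For $f$ of arity $n$, let $f^m(X)$ be the average of $f$ over the $m$ columns of $X$. Whenever $f$ and $X$ appear together, the number of rows of $X$ is the arity of $f$.

**Fractional polymorphisms** An $m$-ary *fractional polymorphism* of $\Gamma$ is a probability distribution $\omega$, with real weights, on operations $D^m\to D$ such that
$$\mathbb E_{g\sim\omega}\,f(g(X))\le f^m(X)\qquad\text{for all } f\in\Gamma\text{ and all }X. \tag{1}$$
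It is *symmetric* if every operation in its support is symmetric. The uniform distribution on the $m$ projections always satisfies (1). So the $m$-ary fractional polymorphisms of $\Gamma$ form a nonempty closed subset of a finite-dimensional simplex.

**Fractional polymorphisms and the LP relaxation** The two notions are linked as follows.

**Theorem 2** ([8]; see also [5, Theorem 1])**.** *BLP solves $VCSP(\Gamma)$ if and only if $\Gamma$ has a symmetric fractional polymorphism of each arity $m\ge2$.*

We prove the next statement. Symmetric operations are cyclic, so it contains [3, Theorem 5].

**Theorem 3.** *Let $\omega$ be a fractional polymorphism of arity $k\ge2$ of a finite-valued language $\Gamma$, and assume that some operation in the support of $\omega$ is cyclic. Then $\Gamma$ has a symmetric fractional polymorphism of each arity $m\ge2$, and BLP solves $VCSP(\Gamma)$.*

Section 3 constructs the fractional polymorphisms. Section 4 recalls why they make BLP exact, so the proof does not rely on Theorem 2. Adding the "only if" part of Theorem 2 gives the familiar criterion: BLP solves a finite-valued language exactly when the language has a binary symmetric fractional polymorphism.

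## 3 Proof of Theorem 3

Fix $m\ge2$ and put $N=(k-1)m$.

We may assume that $\Gamma$ is finite. Indeed, for each $f\in\Gamma$ the distributions on symmetric $m$-ary operations that satisfy (1) for $f$ form a closed subset of a simplex. If every finite family of these sets has a common point, then by compactness all of them do.

### 3.1 Proof overview: main lemmas

The first lemma holds for every finite language and does not involve $\omega$.

**Lemma 4.** *There is a random operation $g:D^N\to D$ with the following properties.*

*(a) $\mathbb E f(g(X))\le f^N(X)$ for all $f\in\Gamma$ and all $X$.*

*(b) $\mathbb E f(g(X^\pi))=\mathbb E f(g(X))$ for all $f\in\Gamma$, all $X$ and all permutations $\pi$ of $[1,N]$.*

*(c) If a random operation $g':D^N\to D$ satisfies $\mathbb E f(g'(X))\le\mathbb E f(g(X))$ for all $f\in\Gamma$ and all $X$, then all these inequalities are equalities.*

Fix such a $g$ and write
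$$F_f(X)=\mathbb E f(g(X)).$$
Property (b) allows us to apply the same permutation to all rows. The second lemma allows us to permute the entries of one row while leaving the others alone.

**Lemma 5.** *Let $f\in\Gamma$ have arity $n$, and let $X\in D^{n\times N}$. Let $Y$ be obtained from $X$ by replacing one row $\alpha$ with $\alpha^\pi$. Then $F_f(Y)=F_f(X)$ in each of the following cases:*

*(a) $\pi$ is a $k$-cycle (fixing the other $N-k$ positions);*

*(b) $\pi$ is arbitrary, and each label that occurs in $\alpha$ occurs there at least $k-1$ times.*

The lemmas give the required fractional polymorphism as follows. Fix any total order on $D$. For $\beta\in D^m$, let $p(\beta)\in D^N$ be obtained by concatenating $k-1$ copies of $\beta$ and sorting the result. Since $p(\beta)$ does not depend on the order of the entries of $\beta$, the random $m$-ary operation $g\circ p$ is always symmetric.

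Let $f\in\Gamma$ and $Z\in D^{n\times m}$, and let $X=(Z,\dots,Z)\in D^{n\times N}$ consist of $k-1$ copies of $Z$ side by side. Sorting the rows of $X$ one after another produces $p(Z)$, and Lemma 5(b) applies at each step. Together with Lemma 4(a), this gives
$$\mathbb E f\big((g\circ p)(Z)\big)=F_f(p(Z))=F_f(X)\le f^N(X)=f^m(Z).$$
So the distribution of $g\circ p$ is a symmetric $m$-ary fractional polymorphism of $\Gamma$.

### 3.2 Proof of Lemma 4

Define the *total cost* of a random $N$-ary operation $g$ by
$$\Phi(g)=\sum_{f\in\Gamma}\sum_X\mathbb E f(g(X)). \tag{2}$$
This is a finite sum, linear in the distribution of $g$. It therefore attains its minimum on the nonempty compact set of $N$-ary fractional polymorphisms of $\Gamma$. Draw $\hat g$ from a minimizer, draw a uniform permutation $\sigma$ of $[1,N]$ independently, and put $g(\alpha)=\hat g(\alpha^\sigma)$. Then
$$\mathbb E f(g(X))=\frac1{N!}\sum_\sigma\mathbb E f(\hat g(X^\sigma)).$$
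This gives (b). It also gives (a), because $f^N(X^\sigma)=f^N(X)$.

Each map $X\mapsto X^\sigma$ is a bijection, so $\Phi(g)=\Phi(\hat g)$ and $g$ is again a minimizer. If $g'$ is as in (c), then by (a) its distribution is a fractional polymorphism of $\Gamma$. A strict inequality for some pair $(f,X)$ would give $\Phi(g')<\Phi(g)$, which is impossible. $\square$

### 3.3 Proof of Lemma 5

**Part (a)** Draw $h_1,h_2,\dots$ from $\omega$, independently of each other and of $g$. Define random $N$-ary operations by $g_0=g$ and
$$g_r(\gamma)=h_r\big(g_{r-1}(\gamma),\,g_{r-1}(\gamma^\pi),\,\dots,\,g_{r-1}(\gamma^{\pi^{k-1}})\big),\qquad\gamma\in D^N. \tag{3}$$

We first show that these operations all have the same expected costs:
$$\mathbb E f(g_r(W))=F_f(W)\qquad\text{for all }r\ge0,\text{ all } f\in\Gamma\text{ and all matrices }W. \tag{4}$$
For $r=0$ this is the definition. Suppose it holds for $r-1$. Condition on $g_{r-1}$ and apply (1) to $h_r$. Then use the induction hypothesis and Lemma 4(b):
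$$\mathbb E f(g_r(W))\le\frac1k\sum_{j=0}^{k-1}\mathbb E f\big(g_{r-1}(W^{\pi^j})\big)=\frac1k\sum_{j=0}^{k-1}F_f(W^{\pi^j})=F_f(W).$$
This holds for all $f$ and $W$, so Lemma 4(c) gives (4).

Since $\pi^k$ is the identity, replacing $\gamma$ by $\gamma^\pi$ in (3) shifts the $k$ arguments of $h_r$ cyclically. Hence $g_r$ is $\pi$-invariant if $h_r$ is cyclic. It is also $\pi$-invariant if $g_{r-1}$ is, for then the $k$ arguments are equal. So $g_r$ is $\pi$-invariant whenever at least one of $h_1,\dots,h_r$ is cyclic. This event has probability $1-(1-q)^r$, where $q>0$ is the weight that $\omega$ gives to cyclic operations.

When $g_r$ is $\pi$-invariant we have $g_r(X)=g_r(Y)$. By (4),
$$|F_f(X)-F_f(Y)|=\big|\,\mathbb E\big[f(g_r(X))-f(g_r(Y))\big]\big|\le(1-q)^r\,(\max f-\min f).$$
Letting $r\to\infty$ proves (a).

**Part (b)** The assumption on $\alpha$ is preserved when its entries are permuted. So it suffices to treat a swap of two entries, say the label $a$ at position $i$ and a label $b\ne a$ at position $j$. Choose a set $J$ of $k-1$ positions that carry $b$, with $j\in J$. Let $\tau$ be a $k$-cycle on $J\cup\{i\}$ with $\tau(j)=i$. Then $\alpha^\tau$ has $a$ at position $j$ and $b$ at the other positions of $J\cup\{i\}$, and it agrees with $\alpha$ elsewhere. Thus $\alpha^\tau$ is exactly the result of the swap, and part (a) applies. $\square$

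**Remark 1** If $\omega$ is binary and symmetric, as in [9, Section 6], then $N=m$ and $q=1$, and no limit is needed. Lemma 5 reduces to one observation: for a transposition $\pi$, the operation $h_1(g(\gamma),g(\gamma^\pi))$ is $\pi$-invariant and its expected costs are at most those of $g$, so by minimality they are equal.

**Remark 2** Finiteness of the costs is used in Lemma 4(c), where improving one term must lower the sum (2). It is used again in the last estimate of Lemma 5(a). With infinite costs the theorem is false [5, Example 5].

## 4 Rounding the LP solution

It remains to deduce that BLP solves $VCSP(\Gamma)$. The argument is the standard one [7, 8], included for completeness.

Let $\mathcal I$ be a $\Gamma$-instance. Its relaxation has a rational optimal solution $\mu$. Let $m\ge2$ be a common denominator of the entries of $\mu$. For $v\in V$, let $\alpha_v\in D^m$ contain each label $a$ exactly $m\mu_v(a)$ times. For $t\in T$, let $X_t\in D^{n_t\times m}$ contain each column $y$ exactly $m\mu_t(y)$ times. By the marginal constraints, row $i$ of $X_t$ is a permutation of $\alpha_{v(t,i)}$.

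Draw $s$ from the symmetric $m$-ary fractional polymorphism constructed in Section 3, and set $x_v=s(\alpha_v)$. Since $s$ is symmetric, $(x_{v(t,1)},\dots,x_{v(t,n_t)})=s(X_t)$ for each $t$. Therefore
$$\mathbb E\,Cost_{\mathcal I}(x)=\sum_{t\in T}\mathbb E f_t(s(X_t))\le\sum_{t\in T}f_t^m(X_t)=BLP(\mathcal I).$$
Some labeling thus has cost at most $BLP(\mathcal I)$. This completes the proof of Theorem 3. $\square$

## References

Theorem and section numbers refer to the arXiv versions.

[1] L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science*, 8(1), 2012.

[2] J. Brown-Cohen and P. Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598, 2015.

[3] V. Kolmogorov. The power of linear programming for valued CSPs: a constructive characterization. arXiv:1207.7213, 2012.

[4] V. Kolmogorov, A. Krokhin and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3):1087–1110, 2017. arXiv:1502.07327.

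[5] V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44(1):1–36, 2015. arXiv:1311.4219.

[6] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *ICALP*, 2015. arXiv:1403.0476.

[7] G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida and Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. In *ITCS*, 2012.

[8] J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *FOCS*, pages 669–678, 2012. arXiv:1204.1079.

[9] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016. arXiv:1210.2987.
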